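# Learning the normalization of the Dantzig estimator: arbitrary designs and random supports

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard and the normalized Dantzig estimator fix the scale of the predictors before the response is seen, and their fast error bounds need a restricted eigenvalue condition. We construct a normalization which is learned from the response and needs no such condition, provided the positions of the $s$ nonzero coefficients are random. Their values are arbitrary within known bounds $b_0\le|\cdot|\le b_1$, but no position may be predictable from the other positions and values. The noise is Gaussian with known variance $\sigma^2$. Let $K$ equal $s^2/\delta$, up to factors logarithmic in $p/\delta$ and $b_1/b_0$. Each of the following holds with probability at least $1-\delta$. For every $n\times p$ design the squared prediction error is $O(\sigma^2K\log(p/\delta))$. Without noise, the coefficients are recovered exactly if any $K$ columns are linearly independent, however badly conditioned they are. With noise, the true model is recovered under a minimal signal condition involving only a sparse eigenvalue. The method uses polynomially many matrix decompositions, in exact arithmetic, and one linear program. The bounds are quadratic in $s$ and thus not minimax.

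**MSC subject classifications:** Primary 62J05, 62J07; secondary 68Q25, 94A12.

**Keywords and phrases:** Linear model, Dantzig selector, normalization, random support, compressed sensing, stochastic localization.

## 1. Introduction

### 1.1. Regression model

Let $X=[x_1,\dots,x_p]$ be an arbitrary $n\times p$ matrix with nonzero columns and $p\ge2$. We observe

$$Y=\mu+\varepsilon,\qquad \mu=X\beta,\qquad \beta=\sum_{i=1}^s\theta_ie_{J_i},\tag{1}$$

where $\varepsilon\sim N(0,\sigma^2I)$, $\sigma\ge0$, $s\le p$ and $e_j$ are the coordinate vectors. We write $\|\cdot\|$, $|\cdot|$ and $|\cdot|_\infty$ for the $\ell^2$, $\ell^1$ and $\ell^\infty$ norms. Put $D=\operatorname{diag}(\|x_1\|,\dots,\|x_p\|)$ and $x_{max}=\max_j\|x_j\|$.

The standard Dantzig estimator $\hat\beta_D$ [1, 3] minimizes $|b|$ subject to $|D^{-1}X^T(Y-Xb)|_\infty\le r$. Mielniczuk and Szymanowski [13] showed that normalizing the columns gives a different estimator $\hat\beta_N$, which minimizes $|Db|$ over the same set, and they proved better bounds for it. They also remarked that other normalizations might be preferable. Their bounds have a restricted eigenvalue in the denominator, and say nothing when it vanishes.

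We ask whether some normalization removes the need for such a condition altogether. It does, if it may depend on $Y$ and the support is random. We assume that the pairs $(J_i,\theta_i)$ are random, independent of $\varepsilon$, and satisfy the following conditions for some $B\ge1$ and $0<b_0\le b_1$.

**(C1)** For all $i$ and $j$, almost surely $P\big(J_i=j\mid (J_k,\theta_k)_{k\ne i}\big)\le B/p$.

**(C2)** All $|\theta_i|\le b_1$. Moreover, either all $|\theta_i|\ge b_0$, or $b_0x_{max}\le\sigma$.

The numbers $s,\sigma,B,b_0,b_1$ are known, but the law of $\beta$ is not. Condition (C1) holds with $B=2$ if $s\le p/2$, the positions are drawn uniformly without replacement, and $\theta_i=\vartheta(i,J_i)$ for an array $\vartheta$ independent of the positions. This covers fixed values placed at random, and a fixed vector restricted to a random support. Signs need not be random. One may replace $X$ by $XD^{-1}$ throughout, in which case (C2) refers to the normalized coefficients.

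**Motivating example.** (i) Let $n\ge3$. Take as columns $e_2,\dots,e_n\in\mathbb R^n$ and $p-n+1$ vectors $\sqrt{1-\eta^2}\,e_1+\eta g_j$, where the $g_j$ are generic unit vectors orthogonal to $e_1$. Then $D=I$ and any $n$ columns are independent. Let $\sigma=0$ and $\beta=e_{J_1}-e_{J_2}$ for a uniformly chosen pair of positions.

With probability at least $1-2n/p$ we have $\mu=\eta(g_{J_1}-g_{J_2})$. This vector is represented exactly by the coordinate columns, with $\ell^1$ norm at most $2\eta\sqrt n$. Hence, for every $r$, both Dantzig estimators have $\ell^1$ error at least $2-2\eta\sqrt n$, which for small $\eta$ is the error of the zero estimator. For fixed $\delta$, Theorem 3 below recovers $\beta$ once $n$ is of order $\log^2p$, for every $\eta\in(0,1)$.

(ii) The first design can be repaired by shrinking the direction $e_1$. In general, no transformation fixed in advance separates the columns. Take $x_j=x(t_j)$, where $x(t)=(1,t,\dots,t^{n-1})^T$, $t_1<\dots<t_p$ and $p\ge n$. For any invertible $Q$, the spherical curve $Qx(t)/\|Qx(t)\|$ meets each hyperplane through the origin at most $n-1$ times. By Crofton's formula its length is at most $\pi(n-1)$. So at least half of the consecutive pairs of columns of $QX$ make an angle of at most $2\pi n/p$. This particular design can be decoded algebraically, but a general one has no such structure. Our procedure separates columns only where the data point to a signal.

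If any $2s$ columns are independent, then $X\beta$ determines $\beta$ [6], but finding sparse solutions is NP-hard in general [14]. For worst-case signals, fast prediction rates are out of reach for coordinate-separable convex penalties [19] and, under a complexity assumption, for polynomial-time estimators with $s$-sparse output [18]. Lower bounds for the preconditioned LASSO are given in [11]. Kelner et al. [12] compute a normalization from $X$ alone and obtain bounds quadratic in $s$. They assume that some rescaling of the covariance satisfies a restricted eigenvalue type condition. Random supports were studied in [2, 17] under bounds on the coherence and the operator norm of the design.

The closest work is that of Chandrasekaran, Meka and Stavropoulos [4], who first treated arbitrary designs with random supports. They obtain prediction error $\epsilon$ from $\operatorname{poly}(s,\log p,1/\epsilon)$ observations, in polynomial time when the condition number is at most $2^{\operatorname{poly}(p)}$. As we understand it, their bound is of the slow type, growing polynomially with the signal-to-noise ratio, while their coefficients may depend on the support in any way. Thus neither prediction result contains the other. We know of no earlier polynomial-time method which recovers $\beta$ from a general design under linear independence of columns alone.

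Several of our ingredients are borrowed. Inverting a reweighted second moment matrix of the columns is familiar from FOCUSS [10] and sparse Bayesian learning [16]. Gaussian tilting driven by the inverse of the current covariance is Eldan's stochastic localization [9], which we view as a sequence of noisy observations, as in [8]. Splitting Gaussian data by added noise is standard [15], as is the use of noise to limit the effect of adaptive choices [7]. What is new is a leave-one-out argument, which shows that one weight per candidate term can replace the intractable posterior distribution of the whole support, on every design.

In Section 2 we define the normalization and prove three auxiliary lemmas. Section 3 contains the main theorem, its consequences for prediction and recovery, and a discussion of random designs and of the intercept.

## 2. Preliminaries and auxiliary results

Fix $\delta\in(0,1)$ and put

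$$L=16\log(32ps^2/\delta^2),\qquad \tau^2=2\sigma^2 .$$

Note that $L>55$. Let $G=\{\pm b_0(1+L^{-1/2})^k:0\le k\le k_1\}$, where $k_1$ is the least nonnegative integer for which $\max G\ge b_1$. Let $m$ be the size of $G$. Then $2\le m\le4+4\sqrt L\log(b_1/b_0)$. Define

$$K=\big\lceil 6000\,Bms^2L^2/\delta\big\rceil .\tag{2}$$

This number does not depend on the entries of $X$ once $b_0$ and $b_1$ are given. Constants have not been optimized.

A *candidate* is a pair $h=(j,g)$ with $1\le j\le p$ and $g\in G$. Its vector is $v_h=gx_j$, and we write $j(h)=j$. Let $\omega,\omega_0,\omega_1,\dots$ be independent $N(0,I)$ vectors generated by the statistician, and set

$$Y'=Y+\sigma\omega,\qquad Y''=Y-\sigma\omega .$$

Given the signal, $Y'$ and $Y''$ are independent $N(\mu,\tau^2I)$ vectors. The normalization uses only $Y'$. Below, $M^+$ is the Moore–Penrose inverse and $\preceq$ is the semidefinite order.

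**The procedure.** Start from the matrix $A_0=0$ and the vector $Z_0=0$. For $t=0,1,\dots$ write $\ell_t(v)=v^TZ_t-\frac12v^TA_tv$ and do the following.

1. Form the set of active candidates, their weights and their second moment matrix:
$$H_t=\{h:v_h^TA_tv_h\le L\},\qquad w_h(t)=p^{-1}e^{\ell_t(v_h)},\qquad \Gamma_t=\sum_{h\in H_t}w_h(t)v_hv_h^T .$$
2. Let $R_t=I-\tau^2A_t$, and let $\Pi_t$ be the orthogonal projection on its range. If $\operatorname{rank}(\Pi_t\Gamma_t\Pi_t)<K$, stop.
3. Let $C_t=\lambda_t(\Pi_t\Gamma_t\Pi_t)^+$, where $\lambda_t$ is the largest number such that
$$v_h^TC_tv_h\le1/s\ \text{ for all }h\in H_t,\qquad \tau^2C_t\preceq R_t.\tag{3}$$
4. Put $A_{t+1}=A_t+C_t$ and
$$Z_{t+1}=Z_t+C_tR_t^+(Y'-\tau^2Z_t)+(C_t-\tau^2C_tR_t^+C_t)^{1/2}\omega_t .$$

At the stopping time $t$ the output is

$$d_j=(x_j^TA_tx_j)^{1/2},\quad \hat D=\operatorname{diag}(d_j),\quad \hat S=\{j:b_0^2d_j^2\le L\},\quad \mathcal E=\operatorname{range}(\Pi_t\Gamma_t\Pi_t).$$

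Thus $\hat D$ holds the lengths of the columns in a learned metric, and $\hat S$ is the set of columns which still have an active candidate. After stopping we set $\lambda_t=0$ and $C_t=0$, and keep $A_t$ and $Z_t$ constant.

The idea is as follows. Round $t$ observes $\mu$ with precision $C_t$, and $pw_h(t)$ is the likelihood ratio of the mean $v_h$ against the mean $0$. Step 3 makes a heavy candidate grow slowly in length. A true term gains weight as it grows, so it should never become long enough to be discarded. The difficulty is that the other terms could cancel it, in a metric which itself depends on all of them.

**Lemma 1.** *The procedure is well defined and has the following properties.*

*(i) For all $t$ and $u\in\mathbb R^n$,*

$$\sum_{h\in H_t}w_h(t)(v_h^TC_tu)^2=\lambda_t\,u^TC_tu,\qquad \sum_{h\in H_t}w_h(t)\,v_h^TC_tv_h\ge K\lambda_t.\tag{4}$$

*In particular, $w_h(t)\,v_h^TC_tv_h\le\lambda_t$ for $h\in H_t$.*

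*(ii) It makes at most $N=n+pm\lceil sL+1\rceil$ updates.*

*(iii) We have $\dim\mathcal E<K$. The projections on $\mathcal E$ of the columns $x_j$, $j\in\hat S$, span $\mathcal E$, and $\operatorname{dist}(x_j,\mathcal E)\le\tau d_j$ for $j\in\hat S$.*

*Proof.* By (3) and induction, $0\preceq R_t\preceq I$. Before stopping, $M=\Pi_t\Gamma_t\Pi_t$ is nonzero and its range lies in that of $R_t$, so $0<\lambda_t<\infty$. The second condition in (3) gives $\tau^2C_t^{1/2}R_t^+C_t^{1/2}\preceq I$. Hence the square root in step 4 exists.

Since $C_t=C_t\Pi_t$, we have $C_t\Gamma_tC_t=\lambda_t^2M^+MM^+=\lambda_tC_t$ and $\operatorname{tr}(C_t\Gamma_t)=\lambda_t\operatorname{rank}M\ge K\lambda_t$. This is (4), which is trivial after stopping. For the last claim of (i), take $u=v_h$ and keep one term of the first sum.

In each update one of the constraints in (3) is tight. If it is the second, the rank of $R_t$ drops, which can happen at most $n$ times. Otherwise $v_h^TA_tv_h$ increases by $1/s$ for some active $h$. This can happen at most $sL+1$ times for each of the $pm$ candidates, which proves (ii).

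The weights are positive, so at the stopping time $\mathcal E$ is spanned by the vectors $\Pi_tx_j$, $j\in\hat S$. These are also the projections of the $x_j$ on $\mathcal E$. Finally, $R_t\preceq\Pi_t$ gives $I-\Pi_t\preceq\tau^2A_t$, and hence $\|x_j-\Pi_tx_j\|^2\le\tau^2d_j^2$. ∎

Let $\mathcal F_t$ be generated by $Z_0,\dots,Z_t$. The quantities $H_t,w_h(t),\lambda_t,C_t$ and $A_{t+1}$ are $\mathcal F_t$-measurable. For a fixed $u\in\mathbb R^n$, let $P_u$ be the law of $(Z_t)$ when $Y'\sim N(u,\tau^2I)$, and let $\mathbb E_u$ be the corresponding expectation.

**Lemma 2.** *Under $P_u$, given $\mathcal F_t$, the increment $Z_{t+1}-Z_t$ has law $N(C_tu,C_t)$. Consequently, for all $u,v\in\mathbb R^n$,*

$$\frac{dP_{u+v}}{dP_u}\Big|_{\mathcal F_t}=\exp\big(\ell_t(v)-v^TA_tu\big).\tag{5}$$

*Proof.* Let $Y_t=Y'-\tau^2Z_t$. We show by induction that, given $\mathcal F_t$, it has law $N(R_tu,\tau^2R_t)$. This holds for $t=0$. Assume it for $t$, and condition on $\mathcal F_t$.

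The vectors $Y_t$ and $\Delta=Z_{t+1}-Z_t$ are jointly Gaussian. As $C_tR_t^+R_t=C_t$, the vector $\Delta$ has mean $C_tu$ and covariance $C_t$, and $\operatorname{Cov}(Y_t,\Delta)=\tau^2C_t$. Therefore $Y_{t+1}=Y_t-\tau^2\Delta$ is independent of $\Delta$, with mean $R_{t+1}u$ and covariance $\tau^2R_t-\tau^4C_t=\tau^2R_{t+1}$. This completes the induction.

The density of $N(Cu,C)$ with respect to $N(0,C)$ is $\exp(u^Tz-u^TCu/2)$, also for singular $C$. Multiplying over rounds gives $dP_u/dP_0=e^{\ell_t(u)}$ on $\mathcal F_t$, and (5) follows. ∎

The last lemma deals with coefficients which do not lie on the grid.

**Lemma 3.** *Let $v=\theta x_j$, where either $b_0\le|\theta|\le b_1$, or $|\theta|<b_0\le\sigma/x_{max}$. If $v^TA_tv\le L/4$, then $v^TC_tv\le1/s$, and there is $h=(j,g)\in H_t$ such that*

$$|\theta|\le2|g|,\qquad e^{\ell_t(v)}\le2p\,w_h(t).$$

*Proof.* Put $a=x_j^TA_tx_j$. In the first case choose $g',g''\in G$ of the same sign as $\theta$, with $|g'|\le|\theta|\le|g''|\le(1+L^{-1/2})|g'|$. Then $g''^2a\le4\theta^2a\le L$ and $(g''-g')^2a\le\theta^2a/L\le1/4$.

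In the second case take $g'=-b_0$ and $g''=b_0$. Since $\tau^2A_t\preceq I$, we have $b_0^2a\le1/2$ and $(g''-g')^2a\le2$.

In both cases the two candidates are active, $\theta$ lies between $g'$ and $g''$, and $|\theta|\le|g''|\le2|g'|$. So (3) gives $v^TC_tv\le1/s$. Between $g'$ and $g''$, the quadratic function $g\mapsto\ell_t(gx_j)$ exceeds its linear interpolant by at most $(g''-g')^2a/8\le1/4<\log2$. Take for $g$ the endpoint at which this function is larger. ∎

## 3. Main results

### 3.1. The learned normalization

By Lemma 1, a retained column with small $d_j$ is close to a subspace of dimension less than $K$. The main theorem says that the true columns are retained and short. All probabilities refer jointly to the signal, the noise and the randomization.

**Theorem 1.** *Let $X$ be arbitrary and assume (C1) and (C2). With probability at least $1-\delta/2$,*

$$J_i\in\hat S\quad\text{and}\quad|\theta_i|\,d_{J_i}\le\sqrt L/2\qquad\text{for all }i=1,\dots,s.$$

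*Proof.* Put $\mu_i=\theta_ix_{J_i}$ and $\mu_{-i}=\mu-\mu_i$. Define

$$a_i(t)=\mu_i^TA_t\mu_i,\qquad c_i(t)=\mu_i^TA_t\mu_{-i},$$

$$\tilde w_h(t)=w_h(t)\exp(-v_h^TA_tv_h/L),\qquad \Psi_t=\sum_{h\in H_t}\tilde w_h(t).$$

Then $\Psi_0=m$, and $w_h(t)/e\le\tilde w_h(t)\le w_h(t)$ for $h\in H_t$. Let

$$\alpha=\frac K{30L}\ge\frac{200Bms^2L}{\delta}.\tag{6}$$

Let $\mathcal G_t$ be the event that, for all $k\le t$ and all $i$,

$$a_i(k)\le L/4,\qquad |c_i(k)|\le1,\qquad\Psi_k\le2m .$$

These events decrease in $t$, and $\mathcal G_0$ always holds. For a fixed signal, $\mathcal G_t\in\mathcal F_t$. By Lemma 1(ii) and Lemma 3, it suffices to prove that $P(\mathcal G_N)\ge1-\delta/2$.

We first record some deterministic consequences of $\mathcal G_t$. Lemma 3 gives $\mu_i^TC_t\mu_i\le1/s$ for all $i$. By (3) and the Schwarz inequality,

$$|\mu_i^TC_t\mu_k|\le1/s\quad\text{for all }i,k,\qquad |v_h^TC_t\mu|\le1\quad\text{for }h\in H_t.\tag{7}$$

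Hence $|c_i(t+1)|\le2$ and $\mu_i^TA_{t+1}\mu=a_i(t)+c_i(t)+\mu_i^TC_t\mu\le L/4+2$. Now

$$\mu^TA_{t+1}\mu=\sum_k\mu_k^TA_{t+1}\mu,\qquad \mu_{-i}^TA_{t+1}\mu_{-i}=\sum_{k\ne i}\mu_k^TA_{t+1}\mu-c_i(t+1).$$

Therefore, on $\mathcal G_t$,

$$\mu^TA_{t+1}\mu\le sL,\qquad\mu_{-i}^TA_{t+1}\mu_{-i}\le sL.\tag{8}$$

**Step 1: the sum of the $\lambda_t$ is small.** Fix the signal, condition on $\mathcal F_t$, and suppose that $\mathcal G_t$ holds. For $h,h'\in H_t$ put

$$\gamma_h=v_h^TC_t\mu,\qquad\rho_{hh'}=v_h^TC_tv_{h'},\qquad f_h=\tilde w_h(t)e^{\gamma_h-\rho_{hh}/L},\qquad q_t=\mu^TC_t\mu .$$

By (7) and (3), $|\gamma_h|\le1$ and $|\rho_{hh'}|\le1$. By Lemma 2,

$$\tilde w_h(t+1)=f_h\exp(\zeta_h-\rho_{hh}/2),$$

where $(\zeta_h)$ is centered Gaussian with covariances $\rho_{hh'}$. Let $\Psi'_{t+1}=\sum_{h\in H_t}\tilde w_h(t+1)$, which is at least $\Psi_{t+1}$. Its conditional mean is $\sum_hf_h$.

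We have $e^{-x}\le1-x/2$ on $[0,1]$, and $e^{-1}\le e^\gamma\le1+2|\gamma|$ on $[-1,1]$. Since $2e^2<15$, it follows that

$$f_h\le\tilde w_h(t)(1+2|\gamma_h|)-\frac{w_h(t)\rho_{hh}}{15L}.$$

Sum over $h$, and apply the Schwarz inequality and both parts of (4):

$$\sum_hf_h\le\Psi_t+2\sqrt{\Psi_t\lambda_tq_t}-2\alpha\lambda_t\le\Psi_t+\frac{2mq_t}\alpha-\alpha\lambda_t.\tag{9}$$

The conditional variance of $\Psi'_{t+1}$ is

$$\sum_{h,h'}f_hf_{h'}(e^{\rho_{hh'}}-1)\le z^TC_tz+\sum_{h,h'}f_hf_{h'}\rho_{hh'}^2,\qquad\text{where } z=\sum_hf_hv_h .$$

Here $f_h\le ew_h(t)$ and $\sum_hf_h\le e\Psi_t$. By (4),

$$z^TC_tz=\sum_hf_h\,v_h^TC_tz\le(e\Psi_t)^{1/2}(e\lambda_t\,z^TC_tz)^{1/2},$$

so $z^TC_tz\le e^2\Psi_t\lambda_t$. Again by (4), the double sum is at most $e\lambda_t\sum_hf_h\rho_{hh}\le e^2\Psi_t\lambda_t$. The variance is therefore at most $4e^2m\lambda_t\le30m\lambda_t$. Also $K\lambda_t\le e\Psi_t\le2em$ by (4). Hence

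$$M_t=\sum_{k<t}1_{\mathcal G_k}\big(\Psi'_{k+1}-\mathbb E_\mu[\Psi'_{k+1}\mid\mathcal F_k]\big)$$

is a square integrable martingale.

On $\mathcal G_t$ we have $\sum_{k\le t}q_k\le sL\le\alpha/4$, by (8) and (6). Summing (9) gives

$$\Psi_{t+1}+\alpha\sum_{k\le t}\lambda_k\le\tfrac32m+M_{t+1}\qquad\text{on }\mathcal G_t.\tag{10}$$

Let $\Lambda=\sum_{t<N}1_{\mathcal G_t}\lambda_t$. Applying (10) at the last $t<N$ for which $\mathcal G_t$ holds, we get $\alpha\Lambda\le3m/2+M_N$. Thus $\mathbb E_\mu\Lambda\le3m/(2\alpha)$, and

$$\mathbb E_\mu M_N^2\le30m\,\mathbb E_\mu\Lambda\le45m^2/\alpha .$$

By Kolmogorov's maximal inequality, the event $\mathcal A_1=\{\max_{t\le N}|M_t|\le m/2\}$ fails with probability at most $180/\alpha\le0.01\,\delta$.

**Step 2: the terms do not cancel each other.** This is the only step which uses (C1). With the convention $0/0=0$, put

$$V_i=\sum_{t<N}1_{\mathcal G_t}\frac{(\mu_i^TC_t\mu_{-i})^2}{\lambda_t}.$$

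For $1\le j\le p$ and $u\in\mathbb R^n$ define the $\mathcal F_t$-measurable variable

$$F_t(j,u)=1\{u^TA_{t+1}u\le sL\}\ \frac1{\lambda_t}\sum_{h\in H_t:\,j(h)=j}w_h(t)(v_h^TC_tu)^2 .$$

By (4), along every trajectory

$$\sum_{t<N}\sum_jF_t(j,u)=\sum_{t<N}1\{u^TA_{t+1}u\le sL\}\,u^TC_tu\le sL,$$

because the terms $u^TC_tu$ are the increments of the nondecreasing sequence $u^TA_tu$. So the nonrandom function $\Phi(j,u)=\mathbb E_u\sum_{t<N}F_t(j,u)$ satisfies

$$\sum_j\Phi(j,u)\le sL\qquad\text{for every }u.\tag{11}$$

Fix the signal. The $t$-th term of $V_i$ is $\mathcal F_t$-measurable, so (5) lets us compute its expectation under the law in which the $i$-th term of the signal is absent:

$$\mathbb E_\mu V_i=\sum_{t<N}\mathbb E_{\mu_{-i}}\Big[1_{\mathcal G_t}\,e^{\ell_t(\mu_i)-c_i(t)}\,\frac{(\mu_i^TC_t\mu_{-i})^2}{\lambda_t}\Big].$$

On $\mathcal G_t$ we have $e^{-c_i(t)}\le e$, and (8) holds. Lemma 3 provides $h\in H_t$ with $j(h)=J_i$ such that

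$$e^{\ell_t(\mu_i)}\le2pw_h(t),\qquad(\mu_i^TC_t\mu_{-i})^2\le4(v_h^TC_t\mu_{-i})^2 .$$

The expression in brackets is therefore at most $8ep\,F_t(J_i,\mu_{-i})$, and so

$$\mathbb E_\mu V_i\le22\,p\,\Phi(J_i,\mu_{-i}).$$

Now average over the signal, conditioning first on $(J_k,\theta_k)_{k\ne i}$. By (C1) and (11), $\mathbb EV_i\le22BsL$. By Markov's inequality and (6), the event $\mathcal A_2=\{V_i\le\alpha/(2m)\text{ for all }i\}$ fails with probability at most $44Bms^2L/\alpha\le0.22\,\delta$.

**Step 3: true terms gain weight.** Fix the signal and let $W_i(t)=\mu_i^T(Z_t-A_t\mu)$. By Lemma 2, $\exp(-W_i(t)/2-a_i(t)/8)$ is a nonnegative martingale starting from 1. Put $\delta'=\delta/(4s)$. By the maximal inequality for such martingales, the event

$$\mathcal A_3=\{W_i(t)\ge-a_i(t)/4-2\log(1/\delta')\ \text{ for all }i,t\}$$

fails with probability at most $\delta/4$. Since $\ell_t(\mu_i)=a_i(t)/2+c_i(t)+W_i(t)$, on $\mathcal A_3\cap\mathcal G_t$ we have

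$$e^{\ell_t(\mu_i)}\ge e^{-1}\delta'^2e^{a_i(t)/4}.\tag{12}$$

**Step 4: induction.** The event $\mathcal A=\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$ has probability at least $1-\delta/2$. Suppose that $\mathcal A$ and $\mathcal G_t$ hold, where $t<N$. We verify the three conditions of $\mathcal G_{t+1}$.

First, (10) gives

$$\Psi_{t+1}\le2m,\qquad\sum_{k\le t}\lambda_k\le\frac{2m}\alpha\le\frac1{100}.$$

Second, by the Schwarz inequality,

$$c_i(t+1)^2=\Big(\sum_{k\le t}\mu_i^TC_k\mu_{-i}\Big)^2\le V_i\sum_{k\le t}\lambda_k\le1 .$$

Third, for $k\le t$ let $h$ be the candidate which Lemma 3 gives for $\mu_i$ at time $k$. By Lemma 1(i) and (12),

$$a_i(k+1)-a_i(k)\le4v_h^TC_kv_h\le\frac{4\lambda_k}{w_h(k)}\le\frac{8ep}{\delta'^2}\,\lambda_k\,e^{-a_i(k)/4}.$$

The left-hand side is at most 1 by (7), and $e^x-1\le2x$ on $[0,1]$. Hence

$$e^{a_i(k+1)/4}-e^{a_i(k)/4}\le11p\lambda_k/\delta'^2 .$$

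Summing over $k\le t$ gives

$$e^{a_i(t+1)/4}\le1+\frac p{\delta'^2}\le\frac{32ps^2}{\delta^2}=e^{L/16},$$

that is, $a_i(t+1)\le L/4$. Thus $\mathcal G_{t+1}$ holds, and by induction $\mathcal A\subseteq\mathcal G_N$. ∎

### 3.2. The Dantzig estimator with learned normalization

Let the columns of $U$ be an orthonormal basis of $\mathcal E$, and put $r=\sigma\sqrt L/2$. Define

$$\hat\beta\in\arg\min\big\{|\hat Db|:\ \operatorname{supp}b\subseteq\hat S,\ \ |U^T(Y''-Xb)|_\infty\le r\big\}.\tag{13}$$

Compared with $\hat\beta_N$, the matrix $\hat D$ replaces $D$, discarded columns are excluded, and the residual is tested against a basis of $\mathcal E$.

The program is feasible by Lemma 1(iii). Once the value of $U^TXb$ at a solution is fixed, minimizing $|\hat Db|$ is a linear program with $\dim\mathcal E$ equality constraints. We take a basic optimal solution of it, so that $\hat\beta$ has fewer than $K$ nonzero coordinates. The whole computation consists of $O(n+pmsL)$ rounds of matrix operations, followed by linear programming.

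**Theorem 2.** *Let $X$ be arbitrary and assume (C1) and (C2). With probability at least $1-9\delta/16$,*

$$\|X(\hat\beta-\beta)\|^2\le2\sigma^2KL.$$

*Proof.* The vector $Y''-\mu$ is $N(0,\tau^2I)$ and independent of $U$, and $\dim\mathcal E\le p$. So $|U^T(Y''-\mu)|_\infty\le r$, except with probability at most $2pe^{-L/16}\le\delta/16$. Intersect this event with that of Theorem 1. Then $\beta$ is feasible in (13), and

$$|\hat D\hat\beta|\le|\hat D\beta|\le s\sqrt L/2 .$$

The projection of $X(\hat\beta-\beta)$ on $\mathcal E$ has squared norm at most $K(2r)^2=\sigma^2KL$. By Lemma 1(iii), the orthogonal part has norm at most $\tau|\hat D(\hat\beta-\beta)|\le\tau s\sqrt L$. The result follows since $2s^2\le K$. ∎

**Remark 1.** For fixed $B$ and $\delta$ the bound is of order

$$\sigma^2s^2\log^3p\,\big(1+\sqrt{\log p}\,\log(b_1/b_0)\big).$$

It contains no eigenvalue, coherence or condition number of $X$. Under the first alternative in (C2), it is unchanged when $\beta$, $b_0$ and $b_1$ are multiplied by the same constant. If no lower bound on the coefficients is available, take $b_0=\min(b_1,\sigma/x_{max})$. The bound then grows logarithmically with the signal-to-noise ratio. The usual design-free bound for the LASSO, of order $\sigma x_{max}|\beta|\sqrt{\log p}$, grows linearly.

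### 3.3. Recovery of the true model

We begin with the noiseless case. Here a prediction bound carries no information, since every solution of $Xb=Y$ predicts perfectly.

**Theorem 3.** *Let $\sigma=0$. Assume (C1), and that $b_0\le|\theta_i|\le b_1$ for all $i$. If every set of at most $K$ columns of $X$ is linearly independent, then $\hat\beta=\beta$ with probability at least $1-\delta/2$.*

*Proof.* By Lemma 1(iii), the columns indexed by $\hat S$ lie in $\mathcal E$, and $\dim\mathcal E<K$. So there are fewer than $K$ of them, and they are independent. On the event of Theorem 1, $\beta$ is supported on $\hat S$. It is then the only feasible point of (13). ∎

For example, suppose that $p\ge n$, any $n$ columns of $X$ are independent, and the coefficients equal $\pm1$. For fixed $B$ and $\delta$, the procedure then recovers randomly placed signals with $s$ up to a constant multiple of $\sqrt n/\log p$.

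In the noisy case we use the sparse eigenvalue

$$\phi(k)=\min\big\{\|Xb\|^2:\ \|b\|=1,\ b\text{ has at most }k\text{ nonzero coordinates}\big\}.$$

Let $\tilde\beta$ be the least squares estimator based on $Y''$ and the columns in $\hat S$. Put $\hat T=\{j\in\hat S:|\tilde\beta_j|>b_0/2\}$.

**Theorem 4.** *Assume (C1), that the positions $J_i$ are distinct, and that $b_0\le|\theta_i|\le b_1$ for all $i$. If*

$$b_0^2\,\phi(2K)>4\sigma^2L,\tag{14}$$

*then $\hat S$ has fewer than $2K$ elements, and $\hat T=\{J_1,\dots,J_s\}$ with probability at least $1-\delta$.*

*Proof.* Suppose that $I\subseteq\hat S$ has $2K$ elements. Let $X_I$ be the corresponding submatrix and $Q$ the projection on $\mathcal E$. The kernel of $QX_I$ contains $K$ orthonormal vectors $u_1,\dots,u_K$. Hence

$$\sum_{j\in I}\operatorname{dist}^2(x_j,\mathcal E)\ge\sum_{k=1}^K\|(X_I-QX_I)u_k\|^2=\sum_{k=1}^K\|X_Iu_k\|^2\ge K\phi(2K).$$

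By Lemma 1(iii) and the definition of $\hat S$, the left-hand side is at most $2K\tau^2L/b_0^2=4K\sigma^2L/b_0^2$. This contradicts (14), which proves the first claim.

Now condition on the signal and on $\hat S$, and suppose that $\hat S$ contains the support. Each $\tilde\beta_j-\beta_j$, $j\in\hat S$, is centered Gaussian with variance at most $\tau^2/\phi(2K)\le b_0^2/(2L)$. All these errors are smaller than $b_0/2$ in absolute value, except with probability at most $2pe^{-L/4}\le\delta/2$. In that case $\hat T$ is the support. Theorem 1 completes the proof. ∎

**Remark 2.** For normalized columns, Theorem 7 of [13] finds a small superset of the true model when the coefficients exceed a multiple of $\sigma\sqrt{s\log p}/\kappa^2(s,1)$, where $\kappa$ is the restricted eigenvalue. That result holds for every support. For random supports, (14) asks only for a multiple of $\sigma\sqrt{\log(p/\delta)/\phi(2K)}$, and the model is found exactly. In part (i) of the motivating example, with $n\ge2K$ and $\eta\sqrt n<1$, we have $\kappa(2,1)=0$ while $\phi(2K)>0$.

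### 3.4. Random designs and the linear model with intercept

Since $\hat\beta$ is sparse, Theorem 2 also controls the error at a new observation.

**Corollary 1.** *Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of the signal and the noise, where $\Sigma$ is arbitrary and unknown, with positive diagonal. Assume (C1), that $b_0\le|\theta_i|\le b_1$ for all $i$, and that $n\ge100K\log p$. Then, with probability at least $1-\delta$,*

$$(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\le8\sigma^2KL/n .$$

*Proof.* The smallest singular value of an $n\times k$ standard Gaussian matrix is at least $\sqrt n-\sqrt k-t$, except with probability $e^{-t^2/2}$ [5, Theorem II.13]. Apply this with $t=\sqrt n/4$ on each of the at most $p^{2K}$ subspaces spanned by $\min(2K,p)$ columns of $\Sigma^{1/2}$. Since $n\ge32K$, we get $\|Xb\|^2\ge n\,b^T\Sigma b/4$ for all $b$ with at most $2K$ nonzero coordinates. The failure probability is at most $p^{2K}e^{-n/32}\le2^{-K}\le\delta/4$. Take $b=\hat\beta-\beta$ and apply Theorem 2 conditionally on $X$. ∎

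If the model contains an intercept, express $Y$ and the columns of $X$ in an orthonormal basis of the space orthogonal to the constant vector. Provided no column is constant, this gives model (1) with $n-1$ observations. Theorems 1–4 then hold for the centered design.

**Remark 3.** Three restrictions remain.

- Exhaustive search has squared prediction error of order $\sigma^2s\log p$, and needs only any $2s$ columns to be independent. Our bounds are quadratic in $s$, and are informative only when $K$ is below the rank of $X$. The second factor $s$ comes from requiring Step 2 for all terms at once. We do not know whether an efficient method can avoid it.
- Condition (C1) excludes coefficients chosen freely after the whole support has been seen.
- Operations are counted in exact real arithmetic. The number of rounds does not depend on the conditioning of $X$, but we have not analyzed the numerical precision which they require.
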